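# Limits of the One-Pass Primal-Dual Method for Directed Network Design

Claude

*Autonomous unpublished manuscript*

Melkonian and Tardos gave a primal-dual 3-approximation algorithm for the strong connectivity problem. They conjectured that its true factor is $2-2/n$, and asked how violated subsets should be chosen for higher connectivity and for requirements between pairs of nodes. We determine what the best choice can achieve. Our results concern *one-pass* algorithms: deterministic algorithms that only raise arc prices, steer without knowing the costs of arcs that are not yet tight, and return only tight arcs. They may use any sets, rates and valid covering inequalities, and unlimited time. For raising arc-connectivity by one, which includes strong connectivity, the best factor is exactly $5/2$. For raising it to a fixed $k$ by two or more, which includes the 2-arc-connected subgraph problem, it is $\Theta(n)$. For the directed Steiner tree problem with $\ell$ terminals it is the trivial factor $\ell$. For every fixed set of pairs with neither a common origin nor a common destination it is $\Theta(n)$.

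(*Networks-Graphs; Primal-Dual Method; Analysis of Algorithms*)

---

## 1. Introduction

In a directed network design problem we have a digraph $(V,E)$ on $n$ nodes, arc costs $c_e\ge 0$, and a requirement $f(U)$ for each node set $U$. The task is to solve

$$
\min \sum_{e\in E}c_ex_e\qquad\text{s.t.}\quad \sum_{e\in\delta^+(U)}x_e\ge f(U)\ \ \text{for all }U\subseteq V,\qquad x\in\{0,1\}^E,
$$

where $\delta^+(U)$ is the set of arcs leaving $U$.

Two groups of special cases will concern us. In *$(\lambda,k)$-augmentation*, a $\lambda$-connected multidigraph $G_0$ on $V$ is available for free, and we must buy arcs that make it $k$-connected. Connectivity always means arc-connectivity. When $\lambda=0$ and $G_0$ is empty this is the *$k$-connected subgraph problem*, and when also $k=1$ it is the *strong connectivity problem*. In a problem with *pair requirements* we are given $\ell$ ordered pairs $(s,t)$ of distinct nodes, and must buy a path from $s$ to $t$ for each. If all pairs have the same origin, this is the *directed Steiner tree problem*.

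The primal-dual method is a standard tool for undirected problems (Goemans and Williamson 1995, Williamson et al. 1995). Melkonian and Tardos (2005) carried it over to strong connectivity. Their algorithm raises the dual variables of the source and sink components of the current solution. They proved a factor of 3 and conjectured that the true factor is $2-2/n$. They also asked for extensions to higher connectivity and to pair requirements, and named the choice of violated subsets as the main obstacle.

This choice can matter a good deal. For undirected 2-edge-connected subgraphs, Beyer et al. (2020) obtained factor 3 with a single pass of dual growth. Danciu and Ibrahimpur (2026) lowered it to $1+\sqrt3$ by raising additional sets at a slower rate. A bad example for one rule therefore says little about the method.

In this paper we consider all rules at once. We call an algorithm *one-pass* if it raises arc prices monotonically, in directions chosen deterministically and without knowing the costs of non-tight arcs, and returns tight arcs as soon as they contain a solution. The exact definition is in Section 2.1. Table 1 gives our results. The lower bounds hold for infinitely many $n$. They compare the output with the integer optimum and need no complexity assumption.

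**Table 1: Approximation Factors of One-Pass Algorithms**

| Problem | Attained | Lower bound for every rule |
|---|---|---|
| $(k-1,k)$-augmentation, $k\ge1$ | $5/2$ | $5/2-O(n^{-1/2})$ |
| $(\lambda,k)$-augmentation, $k\ge\lambda+2$ | $2(n-1)$ | $(n-2k-6)/20$ |
| $\ell$ pairs with a common origin or a common destination | $\ell$ | $\ell-O(\ell^2/n)$ |
| any other set of $\ell$ pairs | $\ell(n-1)$ | $(n-2\ell-4)/20$ |

By the first row, the factor $2-2/n$ fails for the rule of Melkonian and Tardos and for every replacement of it. The upper bound in that row holds for every crossing family of cuts. By the second row, the constant factors known for undirected 2-edge-connectivity have no directed counterpart. By the last two rows, no rule for pair requirements has a better guarantee than buying a shortest path for each pair.

These are limits of the method, since other algorithms do better. The union of two branchings gives factor 2 for strong connectivity (Frederickson and JáJá 1981), and Hajiaghayi and Yun (2026) recently obtained a constant slightly below 2. Factor 2 is also known for $k$-connectivity (see Melkonian and Tardos 1999). A fixed number of pairs can be handled exactly in polynomial time (Feldman and Ruhl 2006).

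The earlier lower bounds we know are of three kinds.

- *Bounds for a particular rule.* Melkonian and Tardos (2005) gave an example with ratio $2-2/n$ for their algorithm. For directed Steiner tree, Friggstad and Mousavi (2021) showed that raising all minimal violated sets can give a dual solution far too small to pay for the output.
- *Integrality gaps.* The gap of the cut relaxation is at least $3/2$ for strong connectivity (Laekhanukit et al. 2012). For directed Steiner tree it can be $\Omega(\sqrt\ell)$ (Zosin and Khuller 2002) and polynomial in $n$ (Li and Laekhanukit 2022). Gaps cannot explain the first two rows of Table 1, where the gap is at most 2.
- *Bounds for a class of algorithms.* Borodin et al. (2011) defined the stack model of primal-dual and local-ratio algorithms. They proved a logarithmic bound for set cover and a bound of $4/3$ for undirected Steiner tree. Their work is the closest to ours in aim, but their model gives freer access to the costs, and we make no claim about it.

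Section 2 defines one-pass algorithms and gives a formula for their best factor. Section 3 treats raising connectivity by one, and Section 4 treats larger steps. Pair requirements are the subject of Section 5. Section 6 lists open problems.

## 2. One-Pass Primal-Dual Algorithms

We first describe the class of algorithms. Then we reduce the search for its best member to a question about minimal augmentations.

### 2.1 General Technique

A *network* is an instance without its costs. It determines which subsets of $E$ are *feasible*. Supersets of feasible sets are feasible, and we assume that $E$ is feasible and $\emptyset$ is not. For a vector $w$ we write $w(F)=\sum_{e\in F}w_e$.

**Definition 1** *Let $A\subseteq E$ be infeasible. An* augmentation *of $A$ is a set $B\subseteq E-A$ such that $A\cup B$ is feasible. It is* minimal *if no proper subset is an augmentation. A* direction *for $A$ is a vector $w\in\mathbb R^E_{\ge0}$ that vanishes on $A$ and has $w(F)>0$ for every feasible $F$.*

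**Algorithm 2.1** One-Pass Primal-Dual

```
π ← 0;  A ← {e : c_e = 0}
while A is infeasible do
    w ← a direction for A, supplied by the rule
    π ← π + θw, with θ as large as possible subject to π ≤ c
    A ← {e : π_e = c_e}
end while
return a feasible subset of A
```

We call $\pi_e$ the *price* of $e$ and the arcs of $A$ *tight*. The *rule* is any deterministic function of the network and of the pairs $(\pi,A)$ seen so far. The last line is unrestricted, so it may return a cheapest feasible subset of $A$. The usual choice is *reverse deletion*: scan the arcs in the reverse of the order in which they became tight, with ties in a fixed order, and drop each one whose removal keeps the set feasible.

The scheme covers the following algorithms.

- *Raising violated sets.* Choose any sets whose requirement $A$ does not meet, with any positive rates. For $e\notin A$, let $w_e$ be the total rate of the chosen sets that $e$ leaves. This includes Algorithm 2.2 of Melkonian and Tardos (2005) with any subroutine $Violated(A)$ that does not consult the costs.
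- *Other relaxations.* Any inequality $\sum_{e\notin A}w_ex_e\ge b$ with $w\ge0$ and $b>0$ that holds for all augmentations gives a direction. This is the scheme of Bertsimas and Teo (1998). Local-ratio algorithms subtract such vectors from the costs (see Bar-Yehuda and Rawitz 2005).

Algorithms that add tied arcs one at a time are also covered. Their steps of length zero change no price, and a step of positive length must use a vector that vanishes on all tight arcs.

Some restriction on access to the costs is necessary. A rule that knew them could take $w=c$ and leave the whole problem to the last line.

### 2.2 The Best Approximation Factor

Let $w$ be a direction for $A$. Write $M(w)$ for the largest $w$-weight of a minimal augmentation of $A$, and $\mu(w)$ for the smallest $w$-weight of an augmentation. Put

$$
\gamma(A)=\inf\{M(w)/\mu(w): w\text{ is a direction for }A\}.
$$

**Theorem 1** *Fix a network.*

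*(a) If the rule always supplies directions with $M(w)\le\alpha\mu(w)$, then Algorithm 2.1 with reverse deletion returns a solution of cost at most $\alpha\cdot OPT$.*

*(b) Fix a one-pass algorithm and an infeasible set $A$. Let $w$ be the first direction it uses when the arcs of cost zero are those of $A$. For every $\epsilon>0$ there are costs that vanish exactly on $A$, satisfy $c_e\le w_e+2\epsilon$ for all $e$, and force an output of cost at least $M(w)$.*

*Consequently, the infimum of the approximation factors of one-pass algorithms on the network is the maximum of $\gamma(A)$ over infeasible $A$.*

Part (a) is the known analysis of Bertsimas and Teo (1998) and Bar-Yehuda (2000). Part (b) starts from a device common in tight examples, which is to set costs equal to growth rates (see, e.g., Danciu and Ibrahimpur 2026). Here we must also prevent an arbitrary rule from recovering in later iterations.

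**Proof:** (a) Let $F$ be the output. Suppose iteration $i$ starts with tight set $A_i$ and adds $\theta_iw^i$ to the prices. Each $e\in F-A_i$ was kept at a moment when all of $A_i\cup F$ was still present. Hence $F-A_i$ is a minimal augmentation of $A_i$. For an optimal solution $F^*$,

$$
c(F)=\sum_i\theta_iw^i(F)\le\sum_i\theta_iM(w^i)\le\alpha\sum_i\theta_i\mu(w^i)\le\alpha\,\pi(F^*)\le\alpha\,c(F^*). \tag{1}
$$

(b) Let $B$ be a minimal augmentation with $w(B)=M(w)$. We define the costs while simulating the rule, starting from $\pi^0=0$ and $A^0=A$. For $i=1,\dots,|B|$, proceed as follows.

The set $A^{i-1}$ consists of $A$ and $i-1$ arcs of $B$, so it is infeasible. Let $w^i$ be the direction supplied by the rule, so that $w^1=w$. Since $A\cup B$ is feasible, some $e_i\in B-A^{i-1}$ has $w^i_{e_i}>0$. Take $\theta_1=1$. For $i\ge2$, take $\theta_i>0$ so small that $\theta_iw^i(E)\le\epsilon/|B|$. Set

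$$
\pi^i=\pi^{i-1}+\theta_iw^i,\qquad c_{e_i}=\pi^i_{e_i},\qquad A^i=A^{i-1}\cup\{e_i\}.
$$

At the end, give each arc $e\notin A\cup B$ the cost $\pi^{|B|}_e+\epsilon$.

For $j>i$ we have $c_{e_j}>\pi^{j-1}_{e_j}\ge\pi^i_{e_j}$. So the tight arcs at prices $\pi^i$ are exactly those of $A^i$. By induction, the actual run on these costs is the simulated one, and it stops with tight set $A\cup B$. Every feasible subset of $A\cup B$ contains $B$, so the output costs at least $c(B)\ge w(B)$. The other properties of the costs hold by construction.

For these costs $OPT\le\mu(w)+2\epsilon|E|$. Letting $\epsilon\to0$ shows that the factor of the algorithm is at least $\gamma(A)$. Together with (a), this gives the last statement. □

To bound $\gamma(A)$ from below we must handle an unknown $w$, and we do so by averaging. Call an arc $e$ of an augmentation $B$ *essential* if $B-\{e\}$ is not an augmentation. Every minimal augmentation inside $B$ contains all the essential arcs. Thus $M(w)$ is at least the expected weight of the essential arcs of a random augmentation. Likewise, $\mu(w)$ is at most the expected weight of a random augmentation.

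## 3. Raising Connectivity by One

This section shows that $5/2$ is the best one-pass factor for $(k-1,k)$-augmentation, for every $k\ge1$. Sections 3.1–3.3 give a rule that attains it. Section 3.4 gives the lower bound.

### 3.1 Choosing Violated Subsets

A family of nonempty proper subsets of $V$ is *crossing* if it contains $U\cap W$ and $U\cup W$ whenever it contains sets $U,W$ with $U\cap W\ne\emptyset$ and $U\cup W\ne V$. Suppose that $f$ is 1 on a crossing family and 0 elsewhere. This includes $(k-1,k)$-augmentation, because the sets left by exactly $k-1$ arcs of $G_0$ form a crossing family by submodularity.

For an infeasible $A$, the *violated* sets are the members of the family that no arc of $A$ leaves. They form a crossing family, and so do their complements.

Fix a node $r$. An *out-set* is a violated set that misses $r$. An *in-set* is a set that misses $r$ and has a violated complement. The inclusion-minimal out-sets and in-sets are the *out-cores* and *in-cores*. A set that is both counts as two different cores. Our rule is a rooted version of the source-and-sink rule of Melkonian and Tardos:

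- raise every out-core, and the complement of every in-core, at rate one.

For connectivity augmentation the cores can be found by maximum flow computations between $r$ and the other nodes.

Let there be $\rho^+$ out-cores and $\rho^-$ in-cores, and put $\rho=\rho^++\rho^-$. The direction $w$ given by the rule has $\mu(w)\ge\rho$.

**Theorem 2** *For every crossing family, every infeasible $A$ and every minimal augmentation $B$ of $A$, we have $w(B)\le\frac52\rho$. Hence the rule, with reverse deletion, has factor $5/2$.*

**Outline of the proof.** In Section 3.2 we arrange the arcs of $B$ in a tree and locate the cores that each arc crosses. In Section 3.3 we pay for all of $w(B)$ except $\rho$ units by marking cores. A core gets at most two marks, and at most half of the cores get two.

All definitions are symmetric under reversing the arcs and exchanging "in" with "out". We prove only one of each pair of symmetric statements.

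### 3.2 The Witness Tree

**Lemma 1** *Let a core $C$ intersect an in-set or out-set $L$. If they are of the same kind, then $C\subseteq L$. Otherwise $C\subseteq L$ or $L\subseteq C$.*

**Proof:** Say $C$ is an out-core. If $L$ is an out-set, then $C\cup L$ misses $r$, so $C\cap L$ is an out-set and must equal $C$. Suppose $L$ is an in-set and neither set contains the other. The violated sets $C$ and $V-L$ intersect, and their union misses $L-C$. So $C-L$ is an out-set smaller than $C$, a contradiction. □

In particular, cores of the same kind are disjoint. The next lemma is the directed form of the witness-set argument of Williamson et al. (1995).

**Lemma 2** *There are sets $L_e$, $e\in B$, any two of them nested or disjoint, such that each $e$ satisfies one of the following:*

- *$L_e$ is an out-set and $e$ is the only arc of $B$ leaving it;*
- *$L_e$ is an in-set and $e$ is the only arc of $B$ entering it.*

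**Proof:** By minimality, each $e\in B$ is the only arc of $B$ leaving some violated set $W_e$. Choose these sets to maximize $\sum_e|W_e|^2$.

Suppose $W_e$ and $W_g$ intersect, are not nested, and do not cover $V$. Their intersection and their union are violated. Each is therefore left by an arc of $B$, which can only be $e$ or $g$. An arc leaving both the intersection and the union would leave both $W_e$ and $W_g$, and neither $e$ nor $g$ does so. Thus one of the two new sets is left only by $e$ and the other only by $g$. Using them increases the sum, a contradiction.

Now let $L_e$ be whichever of $W_e$ and $V-W_e$ misses $r$. □

Call $e$ an *out-vertex* or an *in-vertex* according to the case that the proof assigns to it. List $B$ by nondecreasing $|L_e|$, and append an element $\top$, of neither kind, with $L_\top=V$. The parent of $e$ is the first later element whose set contains $L_e$. This defines a tree rooted at $\top$. Sets grow weakly toward the root, and incomparable vertices have disjoint sets. We use "vertex" for this tree and "node" for the digraph.

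The *home* of a core is the lowest vertex whose set contains it. Deleting the edge from every in-vertex to its parent splits the tree into *in-regions*. Each in-vertex is the root of its own in-region. The *out-regions* are defined in the same way. A region *holds* a core if it contains the home of that core.

An in-vertex has a *direct charge* if, as an arc, it enters an in-core. It has a *cross charge* if it leaves an out-core. For out-vertices the two names are exchanged. The total number of charges is $w(B)$.

Let $\kappa^-$ be the number of in-regions that hold an in-core, and $\kappa^+$ the number of out-regions that hold an out-core.

**Lemma 3** *At most $\kappa^-$ in-vertices have a direct charge.*

**Proof:** Let the in-vertex $e$ enter the in-core $C$. By Lemma 1, $C\subseteq L_e$. If $C\subseteq L_g$ for an in-vertex $g$ strictly below $e$, then $e$ would enter $L_g$, contrary to Lemma 2. So the in-region of $e$ holds $C$. □

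**Lemma 4** *Let the in-vertex $g$ leave an out-core $D$ with home $x$, and let $y$ be the lowest common ancestor of $g$ and $x$. Then $y\ne g$, and*

*(i) no in-vertex lies strictly between $g$ and $y$;*

*(ii) every vertex other than $y$ on the path from $x$ to $y$ is an in-vertex. In particular, $x$ and $y$ are in the same out-region.*

**Proof:** The tail of $g$ is in $D-L_g$, so $D\not\subseteq L_g$ and $y\ne g$. The head of $g$ is in $L_g-D$.

(i) Suppose $z$ is an in-vertex strictly between $g$ and $y$. Then $D\not\subseteq L_z$ by the choice of $y$, and $L_z\not\subseteq D$ because $L_z$ contains the head of $g$. By Lemma 1 the two sets are disjoint. So $g$ enters $L_z$, contrary to Lemma 2.

(ii) A vertex $z\ne y$ on this path is incomparable with $g$. So $L_z$ contains $D$ and is disjoint from $L_g$. Then $g$ leaves $L_z$, and $z$ cannot be an out-vertex. □

### 3.3 Counting the Charges

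A *successor* of an in-vertex $e$ is an in-vertex whose parent is in the in-region of $e$. Give $e$ the first of the following types that applies.

- *Type 0:* $e$ has no successor.
- *Type 1:* some successor of $e$ has no cross charge.
- *Type 2:* the in-region of $e$ holds an out-core whose home has an in-vertex strictly below it.
- *Type 3:* none of the above.

Let $t_i^-$ be the number of in-vertices of type $i$. Define the types of out-vertices, and the numbers $t_i^+$, symmetrically.

**Lemma 5** $t_3^-\le\rho^+-\kappa^+$.

**Proof:** Call a vertex $y$ a *fork* if the subtrees of two different children of $y$ each contain the home of an out-core held by the out-region of $y$. An out-region is a rooted tree. If it holds $j\ge1$ out-cores it has at most $j-1$ forks, and if it holds none it has no fork. So there are at most $\rho^+-\kappa^+$ forks. It suffices to find a fork in the in-region of each in-vertex $e$ of type 3.

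Let $g$ be a successor of $e$ of least depth. It has a cross charge, so we may take $D,x,y$ as in Lemma 4. By (i), $y$ lies on the path from the parent of $g$ to $e$, and hence in the in-region of $e$. Since $e$ is not of type 2, we have $x\ne y$.

By (ii), the child $g'$ of $y$ in the direction of $x$ is an in-vertex, and so it is a successor of $e$. As $g$ has least depth, $g$ must be a child of $y$ too. Also $g'\ne g$, since $y$ is the lowest common ancestor of $g$ and $x$.

Thus each successor of least depth has a different sibling, again a successor of least depth, whose subtree contains the home of an out-core held by the out-region of their parent. Applying this statement to $g$ and then to $g'$ shows that $y$ is a fork. □

**Lemma 6** $t_0^-+t_2^-+t_0^++t_2^+\le\frac32\rho$.

**Proof:** Each vertex of type 0 or 2 will mark one core held by its own region. The in-region of an in-vertex $e$ of type 0 is its entire subtree. The in-set $L_e$ contains an in-core, and $e$ marks one such core. An in-vertex of type 2 marks an out-core as in the definition of its type. Out-vertices mark symmetrically.

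Regions of one kind are disjoint. So a core is marked by at most one in-vertex and at most one out-vertex.

Suppose an out-core $D$ is marked twice. One mark comes from an out-vertex $e$ of type 0, and the other from an in-vertex of type 2. Because of the second mark, there is an in-vertex $g$ strictly below the home of $D$. Choose an in-core $C\subseteq L_g$ and call it the *partner* of $D$.

The home of $C$ is in the subtree of $e$, which is the out-region of $e$. Since $e$ marks only $D$, no out-vertex marks $C$. So $C$ has at most one mark. Moreover $C$ determines $e$, and hence $D$.

In the same way, twice-marked in-cores have distinct partners among the out-cores with at most one mark. Therefore at most $\rho/2$ cores are marked twice, and there are at most $3\rho/2$ marks. □

**Proof of Theorem 2:** Different in-vertices have different successors, so at least $t_1^-$ in-vertices have no cross charge. Hence at most $t_0^-+t_2^-+t_3^-$ have one. By Lemmas 3 and 5, the number of charges on in-vertices is at most

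$$
\kappa^-+t_0^-+t_2^-+\rho^+-\kappa^+ .
$$

When we add the symmetric bound for out-vertices, the terms $\kappa^\pm$ cancel. Lemma 6 then gives $w(B)\le\rho+\frac32\rho$. The approximation factor follows from Theorem 1(a). □

### 3.4 A Bad Case Example for Every Rule

**Theorem 3** *Let $k\ge1$ and $h\ge2$. There is a network for $(k-1,k)$-augmentation with $n=h^2+2h+2$ nodes on which every one-pass algorithm has factor at least*

$$
\frac52\Big/\Big(1+\frac1{h-1}+\frac7{2h}\Big)=\frac52-O(n^{-1/2}).
$$

*For $k=1$ it is the strong connectivity problem on a complete digraph.*

**Proof:** The nodes are $s$, $t$ and $h$ disjoint blocks $K_i=\{v_i,u_i\}\cup X_i$ with $|X_i|=h$. Let $E$ be the complete digraph. Let $A$ consist of $s\to t$ and the arcs $v_i\to x\to u_i$ for all $i$ and $x\in X_i$.

Adding $t\to s$ and all arcs $s\to v_i$ and $u_i\to t$ to $A$ gives a strongly connected digraph. Let $G_0$ consist of $k-1$ copies of it. Then $G_0$ is $(k-1)$-connected, and $B$ is an augmentation whenever $A\cup B$ is strongly connected.

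In $G_0+A$, exactly $k-1$ arcs leave each of the sets $K_i$ and $\{u_i\}$. Exactly $k-1$ arcs enter each of the sets

$$
K_i,\qquad \{v_i\},\qquad \{s,v_1,\dots,v_h\}\cup Y\quad\Big(Y\subseteq\bigcup_iX_i\Big). \tag{2}
$$

If an augmentation has only one arc in one of these cuts, that arc is essential.

Let $w$ be any direction for $A$. We use the following average weights, where $i\ne j$.

| Average | Taken over |
|---|---|
| $p$ | the arcs $u_j\to v_i$ |
| $q$ | the arcs $u_i\to v_i$ |
| $a$ | the arcs $v_i\to v_j$ |
| $b$ | the arcs $u_i\to u_j$ |
| $z$ | the arcs from $X_i$ to $X_j$ |
| $d$ | the $h$ two-arc sets $\{t\to v_i,\ u_i\to s\}$ |

*Lower bounds on $M=M(w)$.* In each of the four cases below, $A\cup B$ is strongly connected.

1. Choose $j$ uniformly at random. Take $t\to v_j$ and $u_j\to s$, and for each $i\ne j$ take $u_j\to v_i$, $u_i\to v_i$ and $v_i\to v_j$. These three are the only arcs of $B$ that enter $K_i$, leave $\{u_i\}$ and leave $K_i$, respectively. So $M\ge(h-1)(p+q+a)$.
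2. Do the same with the three arcs $u_j\to u_i$, $u_i\to v_i$ and $u_i\to v_j$. They are the only arcs of $B$ that enter $K_i$, enter $\{v_i\}$ and leave $K_i$. So $M\ge(h-1)(p+q+b)$.
3. Take $t\to v_i$ and $u_i\to s$ for all $i$. The cuts of the blocks show that all these arcs are essential. So $M\ge hd$.
4. Take all arcs $s\to v_i$ and $u_i\to t$, and a path $t\to x_1\to\dots\to x_{h^2}\to s$ through all of $\bigcup_iX_i$. Let the path visit the blocks cyclically in a random order, and use the nodes of each $X_i$ in an independent random order. The arc $x_j\to x_{j+1}$ is the only arc of $B$ entering the last set in (2) for $Y=\{x_{j+1},\dots,x_{h^2}\}$. So $M\ge(h^2-1)z$.

*Upper bounds on $\mu=\mu(w)$.* Renumber the blocks at random, and take $t\to v_1$ and $u_h\to s$. Each of the following three additions makes the digraph strongly connected.

1. The arcs $u_i\to v_{i+1}$ for $i<h$. So $\mu\le d+(h-1)p$.
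2. All arcs $u_i\to v_i$, and a path $x_1\to\dots\to x_h$ with independent random nodes $x_i\in X_i$. So $\mu\le d+hq+(h-1)z$.
3. The paths $v_1\to\dots\to v_h$ and $u_1\to\dots\to u_h$. So $\mu\le d+(h-1)(a+b)$.

Adding the three upper bounds with coefficients $1,1,\frac12$, and then using the four lower bounds, gives

$$
\frac52\mu\le\frac52d+h\Big(p+q+\frac{a+b}2\Big)+(h-1)z\le M\Big(\frac5{2h}+\frac h{h-1}+\frac1h\Big).
$$

This holds for every $w$, so the theorem follows from Theorem 1. □

The branchings algorithm has factor 2, and each of its two branchings can be found by a primal-dual pass (Edmonds 1967). For strong connectivity, two separate passes are therefore strictly better in the worst case than any single pass.

## 4. Raising Connectivity by Two or More

We now show that one pass cannot gain two units of connectivity within a constant factor. We then apply this to algorithms that work in phases.

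### 4.1 One Pass

The following lemma will also be used in Section 5.

**Lemma 7** *Let $A$ be infeasible, and let $X_1,X_2,Y_1,Y_2,Z$ be disjoint sets of $m$ nodes each. Suppose that*

*(i) for all $x_i\in X_i$, $y_i\in Y_i$ and $z\in Z$, the four arcs $x_i\to z\to y_i$ ($i=1,2$) form an augmentation;*

*(ii) every perfect matching directed from some $X_i$ to $Z$, or from $Z$ to some $Y_i$, lies in a minimal augmentation.*

*Then $\gamma(A)\ge m/4$.*

**Proof:** Given $w$, consider the average arc weight in each of the four classes $X_i\to Z$ and $Z\to Y_i$. A random matching in (ii) shows that each average is at most $M(w)/m$. A random choice in (i) shows that their sum is at least $\mu(w)$. □

**Theorem 4** *Let $\lambda\ge0$ and $k\ge\lambda+2$. Some one-pass algorithm for $(\lambda,k)$-augmentation has factor $2(n-1)$. For every $m\ge1$ there is a network with $n=2k+6+5m$ nodes on which every one-pass algorithm has factor at least $m/4$. For $\lambda=0$ it is the $k$-connected subgraph problem on a complete digraph without parallel arcs.*

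**Proof:** *Upper bound.* Take $w_e=1$ for all $e\notin A$. Let $\Delta$ be the largest amount by which a cut of $G_0+A$ falls short of $k$. Then $\mu(w)\ge\Delta$.

Let $B$ be a minimal augmentation. Call a set *critical* if exactly $k$ arcs of $G_0+A+B$ leave it. Each arc of $B$ leaves a critical set, and at most $\Delta$ arcs of $B$ leave any one critical set.

Fix a node $r$ and let $v\ne r$. By submodularity, the critical sets that contain $v$ and miss $r$ are closed under intersection. An arc with tail $v$ that leaves one of them leaves the smallest, so $B$ has at most $\Delta$ such arcs. Likewise, the critical sets that contain $r$ and miss $v$ are closed under union, and at most $\Delta$ arcs of $B$ with head $v$ leave them. Hence $|B|\le2\Delta(n-1)$, and Theorem 1(a) applies.

*Lower bound.* Take sets $S\ni s$ and $T\ni t$ of $k+1$ nodes each, four nodes $a_1,a_2,b_1,b_2$, and sets $X_1,X_2,Y_1,Y_2,Z$ of $m$ nodes each, all disjoint. Let $E$ be the complete digraph, and let $A$ consist of

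- all arcs with head in $S$, and all arcs with tail in $T$;
- $k-2$ arcs from $s$ to distinct nodes of $T-\{t\}$;
- for $i=1,2$, the arcs $s\to a_i\to x$ for $x\in X_i$, and the arcs $y\to b_i\to t$ for $y\in Y_i$.

In $A$, every node other than $s$ has $k$ arc-disjoint paths to $s$, one direct and the others through $S$. Similarly, $t$ has $k$ arc-disjoint paths to every other node. So any nonempty proper set left by fewer than $k$ arcs contains $s$ and misses $t$. Thus a superset of $A$ is $k$-connected exactly when it has $k$ arc-disjoint paths from $s$ to $t$.

The set $A$ has exactly $k-2$ such paths, so it is $(k-2)$-connected and infeasible. For $\lambda=0$ let $G_0$ be empty. For $\lambda>0$ move $A$ from $E$ to $G_0$; the augmentations of $A$ then become those of the empty set.

We check the conditions of Lemma 7. Condition (i) holds because of the two new paths $s\to a_i\to x_i\to z\to y_i\to b_i\to t$.

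For (ii), let the arcs $x_j\to z_j$, $1\le j\le m$, match $X_1$ to $Z$. Let $B$ consist of $a_1\to t$ and the path

$$
s\to x_1\to z_1\to x_2\to z_2\to\dots\to x_m\to z_m\to t .
$$

This is an augmentation. Consider the set $S\cup\{a_2\}\cup X_2\cup\{x_1,z_1,\dots,z_{j-1},x_j\}$. The arcs of $A$ leaving it are $s\to a_1$ and the $k-2$ arcs into $T$. The only arc of $B$ leaving it is $x_j\to z_j$. So every arc of the matching is essential.

Next let the arcs $z_j\to y_j$ match $Z$ to $Y_1$. Use $s\to b_1$ and the path $s\to z_1\to y_1\to\dots\to z_m\to y_m\to t$. The set $T\cup\{b_2\}\cup Y_2\cup\{y_j,z_{j+1},\dots,y_m\}$ is entered by $k-1$ arcs of $A$ and by $z_j\to y_j$ alone among the new arcs. Again every arc of the matching is essential.

The sets $X_2$ and $Y_2$ are handled by exchanging the indices 1 and 2. Lemma 7 and Theorem 1 complete the proof. □

The rule in the upper bound simply sorts the arcs by cost. For fixed $k$, no choice of violated subsets improves on its guarantee by more than a constant factor.

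### 4.2 Several Phases

Williamson et al. (1995) raise connectivity in phases, one unit at a time. More generally, fix targets $0=k_0<k_1<\dots<k_P=k$. In a *phased algorithm* for the $k$-connected subgraph problem, phase $j$ augments the arcs bought so far to a $k_j$-connected digraph. It does so by a new run of Algorithm 2.1 that raises violated sets and ends with reverse deletion. Arcs bought in earlier phases are kept.

**Corollary 1** *With $P=k$ phases, the rule of Section 3.1 has factor $\frac52(1+\frac12+\dots+\frac1k)$. With $P<k$ phases, every phased algorithm has factor at least $m/(4k)$ on the complete digraph with $2k+6+5m$ nodes.*

**Proof:** The first claim follows the argument of Goemans et al. (1994). By Theorem 2 and (1), phase $j$ costs at most $5/2$ times the sum of the dual variables it raises. Each raised set is left by at least $k-j+1$ arcs of an optimal solution that were not bought in earlier phases. So this sum is at most $OPT/(k-j+1)$.

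If $P<k$, then $k_j\ge k_{j-1}+2$ for some $j$. Construct $A$ as in Theorem 4 for connectivity $k_j$, but keep $|S|=|T|=k+1$. The proof that $\gamma(A)\ge m/4$ is unchanged. Give cost zero exactly to $A$. As $A$ is $k_{j-1}$-connected, the phases before $j$ raise no price and buy a subset of $A$ that does not depend on the other costs.

Apply Theorem 1(b) to phase $j$, with first direction $w$. This phase pays at least $M(w)\ge m\mu(w)/4$. Each $w_e$ is at most the total rate of the raised sets. This total is at most $\mu(w)$, since every augmentation leaves every raised set. Hence every arc costs at most $\mu(w)+2\epsilon$. The set $A$ together with the $k$ arcs from $s$ to $T-\{t\}$ is $k$-connected, so $OPT\le k(\mu(w)+2\epsilon)$. Now let $\epsilon\to0$. □

Among phased algorithms, then, $k$ phases are necessary and sufficient for a factor independent of $n$.

## 5. Requirements Between Pairs of Nodes

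Call a set of pairs a *star* if all the pairs have the same origin or all have the same destination. Nodes that occur in no pair are *Steiner nodes*. Stars are the only sets of pairs with a one-pass factor independent of $n$.

### 5.1 Directed Steiner Trees

**Theorem 5** *For a star of $\ell$ pairs, some one-pass algorithm has factor $\ell$. On a complete digraph with at least $3m$ Steiner nodes, where $m\ge\ell$, every one-pass algorithm has factor at least $\ell m/(m+2\ell)$.*

The lower bound tends to $\ell$ as $m$ grows. It is already $\ell/3$ when $n=4\ell+1$.

**Proof:** By symmetry, let the pairs be $(r,t_1),\dots,(r,t_\ell)$.

*Upper bound.* Raise only the set $U$ of nodes reachable from $r$ in $A$. Then $\mu(w)\ge1$. Let $B$ be a minimal augmentation. For each $t_j$ choose a path from $r$ in $A\cup B$, and replace the part up to its last node in $U$ by a path in $A$. Each new path leaves $U$ at most once. By minimality, these $\ell$ paths contain all of $B$. So $M(w)\le\ell$.

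*Lower bound.* We may assume $\ell\ge2$. Split $\{t_1,\dots,t_\ell\}$ into nonempty sets $R_1$ and $R_2$. Take disjoint sets $Z,Y_1,Y_2$ of $m$ Steiner nodes each. Let $A$ consist of all arcs from $Y_i$ to $R_i$, for $i=1,2$. Given a direction $w$, let $a$ be the average weight of the arcs from $r$ to $Z$, and $b_i$ the average weight of the arcs from $Z$ to $Y_i$.

For distinct random nodes $z_1,\dots,z_\ell\in Z$, the paths $r\to z_j\to t_j$ form a minimal augmentation. So $M(w)\ge\ell a$.

Order $Z$ and $Y_1$ at random and pick $y'\in Y_2$. The path $r\to z_1\to y_1\to\dots\to z_m\to y_m\to y'$ is an augmentation. It is minimal, since it gives the only route to $R_2$. So $M(w)\ge mb_1$, and similarly $M(w)\ge mb_2$.

Finally, the arcs $r\to z$, $z\to y$ and $z\to y'$ form an augmentation for all $z\in Z$, $y\in Y_1$ and $y'\in Y_2$. Therefore

$$
\mu(w)\le a+b_1+b_2\le M(w)\Big(\frac1\ell+\frac2m\Big),
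$$

and Theorem 1 applies. □

### 5.2 All Other Sets of Pairs

**Theorem 6** *For any set of $\ell$ pairs, some one-pass algorithm has factor $\ell(n-1)$. If the set is not a star, then on a complete digraph with at least $5m$ Steiner nodes every one-pass algorithm has factor at least $m/4$.*

**Proof:** A minimal augmentation lies in the union of $\ell$ simple paths. So taking $w_e=1$ for all $e\notin A$ gives the upper bound.

For the lower bound, we first find pairs $(s_1,t_1)$ and $(s_2,t_2)$ with $s_1\ne s_2$ and $t_1\ne t_2$. Suppose there are none. Since the set is not a star, two pairs have different origins, and these two must share a destination $t$. Any other pair differs in origin from one of them, so it also has destination $t$. The set would then be a star.

The sets $\{s_1,t_2\}$ and $\{s_2,t_1\}$ are disjoint. Partition the non-Steiner nodes into $Q_1\supseteq\{s_1,t_2\}$ and $Q_2\supseteq\{s_2,t_1\}$. Take disjoint sets $X_1,X_2,Y_1,Y_2,Z$ of $m$ Steiner nodes each. Let $A$ consist, for $i=1,2$, of all arcs inside $Q_i$, all arcs from $s_i$ to $X_i$, and all arcs from $Y_i$ to $t_i$.

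A superset of $A$ is feasible exactly when it connects the two chosen pairs, because then $Q_1\cup Q_2$ lies in one strong component. So $A$ is infeasible and condition (i) of Lemma 7 holds.

Let the arcs $x_j\to z_j$ match $X_1$ to $Z$. Augment $A$ by $s_1\to t_1$ and the path $s_2\to x_1\to z_1\to\dots\to x_m\to z_m\to t_2$. The set $Q_2\cup X_2\cup\{x_1,z_1,\dots,x_j\}$ contains $s_2$, misses $t_2$, and is left only by $x_j\to z_j$. So this arc is essential.

Let the arcs $z_j\to y_j$ match $Z$ to $Y_1$. Augment $A$ by $s_1\to t_1$ and the path $s_2\to z_1\to y_1\to\dots\to z_m\to y_m\to t_2$. The set $Q_1\cup Y_2\cup\{y_j,z_{j+1},\dots,y_m\}$ contains $t_2$, misses $s_2$, and is entered only by $z_j\to y_j$. So this arc is essential too.

Exchanging the indices 1 and 2 gives the rest of condition (ii). Lemma 7 and Theorem 1 complete the proof. □

## 6. Future Directions

Our lower bounds use three features of Algorithm 2.1, and relaxing each leads to a question.

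- *Randomized rules.* The costs in Theorem 1(b) depend on the directions that the rule chooses. The proof says nothing about the expected cost of a randomized rule when the costs are fixed in advance. Can such a rule beat $5/2$ for strong connectivity?
- *Relaxed tightness.* Friggstad and Mousavi (2021) let an arc be paid for twice, which takes their algorithm outside our class. Can a device of this kind give a constant factor for $k$-connectivity in a single pass?
- *A few passes.* Corollary 1 concerns phases with uniform connectivity targets. The branchings algorithm divides the cuts between its two passes in another way. For $k$-connectivity we do not know whether some such division achieves a bounded factor with a number of passes independent of $k$.
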